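\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Limits of Covenant Design When Managers Search for Accounting Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Jiang and Lu (2026) show that a manager who can privately find errors in
covenant accounting conceals some of them and searches too much. We determine
how much of this inefficiency better debt contracts can remove. We allow any
procedure before signing, including menus and rewards for disclosure, and any
debt whose face value and control rights depend on the accounting report.
Lenders must break even, and a manager who can prove an error can borrow at the
competitive rate. When cash flows do not constrain the face values we use,
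(1) one explicit inequality, independent of the search cost, decides whether the
first best is attainable or every procedure induces excessive search; (2) the
worst-case ratio of the second-best loss to the first-best loss, over convex
search costs, has a closed form, and one form of loan delivers this guarantee
without rewards; and (3) for a fixed smooth search cost and errors that take more
than two values, the share of GAAP's contracting value that the best procedure
preserves vanishes linearly with the cost of renegotiation.
\end{abstract}

\noindent Key words: covenant accounting; information acquisition; performance
pricing; mechanism design

\section{Introduction}

Loan agreements rarely take GAAP numbers as given. Before signing, a borrower
can examine how the default definitions treat its transactions and ask for
changes. This work is useful, because a better definition prevents a misplaced
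transfer of control. It is also a way to take value from the lender, because the
borrower chooses which findings to bring to the table.

Gao, Jiang and Lu (2026, henceforth GJL) model this tension. Their manager
reports false alarm errors, withholds large undue optimism errors, and searches
more than is efficient. These conclusions are derived for one loan and one
protocol. The face value is fixed, every violation transfers control, and each
loan breaks even separately. The parties have other instruments. They can tie the
interest rate to the report, enforce the covenant only some of the time, or pay
the manager for unfavorable findings. Can these instruments restore efficiency?
If not, how close can they come, and which of them matter?

We answer these questions with a lower bound and a matching construction. The
bound covers every way of arriving at a debt contract whose face value and
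control rights depend on the report, provided that lenders break even overall
and a manager with proof of an error can take it to the competitive market. The
constructions require that cash flows leave room for the face values they use.

Our first result is a dichotomy. Let $L$ be the expected renegotiation cost caused
by errors in the default rule. We compute a number $\eta$ that measures the part
of the manager's stake in these errors that no pricing schedule can remove. If
$\eta\le L$, a loan that \emph{lowers} the face value upon violation yields full
disclosure and first-best search. If $\eta>L$, every procedure induces excessive
search, even one in which nothing is concealed.

The reason some stake remains is that control and debt relief are valuable in
different states. The manager values control most in the bad state, where the
lender must buy it back from him. He values debt relief most in the good state,
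where he is most likely to repay. Relief that exactly compensates him for a false
alarm therefore leaves him wanting undue optimism. Relief that removes his
interest in undue optimism makes him want false alarms.

Our second result measures the unavoidable loss. Let $\ell_B>L$ be the expected
renegotiation cost of a loan with no covenant. In the worst case over convex
search costs, the loss under the best procedure is exactly
\[
\max\Big\{1,\ \frac{\eta\,\ell_B}{L\,(\eta+\ell_B-L)}\Big\}
\]
times the first-best loss. The lower bound allows the procedure to be tailored to
the search cost. The matching loan does not depend on that cost and pays no
rewards. It weakens the covenant until no finding is worth hiding. In a numerical
example the ratio is $1.65$, compared with $35.6$ for the loan studied by GJL.

Two further results concern a fixed search cost. Suppose renegotiation dissipates
a fraction $\kappa$ of its gains. If the cost is smooth and the error takes more
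than two values, the best procedure preserves a share of order $\kappa$ of the
default rule's contracting value. If errors are symmetric and the loan has a fully
enforced covenant with no relief upon violation, the private return to search
exceeds $(1+\kappa)/(2\kappa)$ times the social return, and this constant is
sharp. For such loans, with quadratic costs and $\kappa\le1/3$, searching for
adjustments costs more than the adjustments save.

\subsection{Related literature}

The closest work is GJL, from whom we take the economic environment. Their
April 2026 version has symmetric, continuously distributed errors and proves
over-investment in search, without measuring it or asking whether another
contract avoids it. Their December 2026 revision has two-point errors and an
exogenous probability of discovery, and adds an informed lender. We study the
informed manager and allow any error distribution with both kinds of error, which
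covers both specifications. The disclosure stage descends from Dye (1985) and
Jung and Kwon (1988). Excessive acquisition of information before trade goes back
to Hirshleifer (1971) and appears in Shavell (1994) and Tirole (2009). Whitmeyer
and Zhang (2022) study flexible acquisition of evidence.

Designing a contract to discourage investigation is also an established idea. See
Cr\'emer and Khalil (1992), Terstiege (2011) on random contracts, Schmitz (2021)
on certifiable information, Bennardo (2008) on competitive markets, and Dang,
Gorton and Holmstr\"om (2015) on information-insensitive debt. Our weakened
covenant is a least-cost separating contract in the sense of Rothschild and
Stiglitz (1976) and Maskin and Tirole (1992). Our worst-case example uses their
insight that cross-subsidies stop being useful when the subsidized types are
numerous. What we add is the identity that limits hedging through debt, the exact
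threshold it implies, and tight bounds on the loss when the number of informed
managers is endogenous.

Other theories explain covenant strength by private information about the
borrower (G\^arleanu and Zwiebel, 2009; Elkamhi, Popov and Pungaliya, 2022) or by
manipulation (Guttman and Marinovic, 2018). Here the covenant is weakened to limit
the manager's interest in the measurement rule itself.

Section 2 describes the model and Section 3 develops the basic tools. Section 4
gives the main bounds, and Section 5 quantifies over-investment under a fully
enforced covenant. Sections 6 and 7 discuss implications and conclude. The
appendix contains the proofs.

\section{The model}

We first recall the environment of GJL. Everyone is risk neutral. A manager
without wealth borrows $K$. The state $\theta\in\{G,B\}$ is equally likely to be
good or bad, and the project pays $Y$ with probability $\gamma_\theta$, where
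$0\le\gamma_B<\gamma_G<1$. Continuation gives the manager a private benefit $X$.
Restructuring forgoes this benefit and recovers $y<Y$ if the project fails. The
gains from continuing in the good state and restructuring in the bad state are
\[
L_G=X-(1-\gamma_G)y,\qquad L_B=(1-\gamma_B)y-X .
\]
Debt has a face value $D\in[y,Y]$, so the lender favors restructuring and the
manager favors continuation. If the wrong party has control in state $\theta$,
the two renegotiate. A fraction $\kappa\in(0,1)$ of $L_\theta$ is lost, and the
manager receives a share $\tau\in[0,1]$ of the rest. With $s=\tau(1-\kappa)$, his
payoffs are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Manager has control & Lender has control\\ \hline
$G$ & $\gamma_G(Y-D)+X$ & $\gamma_G(Y-D)+sL_G$\\
$B$ & $\gamma_B(Y-D)+X+sL_B$ & $\gamma_B(Y-D)$\\ \hline
\end{tabular}
\end{center}

The default rule produces a report $r\in\{g,b\}$. Its error $x\in[-1,1]$ has
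distribution $F$ and is independent of $\theta$. Writing $x^\pm=\max\{\pm x,0\}$,
we have $\Pr(b\mid G)=x^+$ (false alarm) and $\Pr(g\mid B)=x^-$ (undue optimism).
Let $m_F=\E x^+$ and $m_U=\E x^-$. At cost $c(p)$ the manager privately learns $x$
with probability $p$, independently of $x$. He can then prove its value, and the
proof makes an error-free corrected rule available. He cannot prove ignorance.

\begin{assumption}
$0<L_B<L_G$; $m_F,m_U>0$; and $m_FL_G<(1-m_U)L_B$.
\end{assumption}

\begin{assumption}
The cost $c$ is continuously differentiable and strictly convex on $[0,1]$, with
$c(0)=c'(0)=0$ and $c'(1)\ge X$.
\end{assumption}

We maintain both assumptions throughout. The last inequality in Assumption 1 says
that lender control is efficient after a bad report, as GJL also require.

We enlarge the set of contracts in two ways. First, a \emph{loan} specifies, for
each report $r$, a face value $D_r$ and a probability $\alpha_r$ of lender control.
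Payoffs are linear in these terms, so a lottery over loans is equivalent to its
mean. Put
\[
\sigma=\alpha_b-\alpha_g,\qquad \Delta=D_g-D_b .
\]
Thus $\sigma$ is the strength of the covenant and $\Delta$ is the debt relief upon
violation. We call $(\alpha_g,\alpha_b,\Delta)$ the \emph{form} of the loan and
consider three classes. The \emph{standard} class contains only GJL's form
$(0,1,0)$. The \emph{conventional} class contains all forms with $\Delta\le0$, so
it permits a higher interest rate after a bad report. The \emph{general} class
contains all forms.

Second, any game may be played between the search and the signing. Measure the
manager's payoff, before search costs, relative to his payoff from a standard
loan on the corrected rule at the break-even face value
\[
D_1=\frac{2K-(1-\gamma_B)y}{\gamma_G+\gamma_B}.
\]
That loan gives him the entire efficient surplus. In an equilibrium of the game,
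an uninformed manager obtains some loan on the default rule. Let $u(x)$ be the
payoff from this loan when the error is $x$. Let $U(x)$ be the equilibrium payoff
of a manager who has learned $x$. A \emph{procedure} is a game together with an
equilibrium that satisfies the following conditions.
\begin{itemize}
\item[(P1)] $U(x)\ge u(x)$: an informed manager can feign ignorance.
\item[(P2)] $U(x)\ge0$: he can take his proof to a competitive lender.
\item[(P3)] Lenders' total expected profit is nonnegative when the search begins.
\item[(P4)] Effort $p$ maximizes $p\,\E U+(1-p)\,\E u-c(p)$.
\end{itemize}
A procedure \emph{uses} the form of the uninformed manager's loan. Its \emph{loss}
$T$ is the expected shortfall of total surplus from the efficient surplus,
including the search cost.

Events occur in the following order.
\begin{itemize}
\item At date 0, the procedure is in place and the manager searches.
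\item At date 1, the game is played and a loan is signed.
\item At date 2, the report determines control and the face value. The parties
observe the state and renegotiate if necessary.
\item At date 3, the project pays off.
\end{itemize}

One game deserves a name. In the \emph{GJL game} with a given form, a manager who
discloses receives the standard loan on the corrected rule at $D_1$. A silent
manager receives a loan of the given form, with face values set so that the
lender breaks even conditional on silence. Like GJL, we consider its equilibria
with $p<1$. Each of them is a procedure.

\subsection{Discussion of model assumptions}

The lower bounds use only the payoff table and (P1)--(P4). The constructions also
need their face values to lie in $[y,Y]$, and we assume that they do. These face
values differ from $D_1$ by amounts that do not depend on $K$ or $Y$. It therefore
suffices that $D_1-y$ and $Y-D_1$ are large enough.

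Condition (P2) is the limit on commitment. Without it, the parties could price
the standard loan before the search and pay the manager exactly the renegotiation
cost that each correction saves. This would give the first best.

Our bounds concern debt and retain GJL's contractual incompleteness. A loan does
not promise the manager report-contingent cash or a share of the recovery $y$, and
its terms do not depend on messages sent after the state is observed. Contracts
with those features, such as the options of N\"oldeke and Schmidt (1995), are
outside the scope of our results.

\section{Preliminary analysis}

\subsection{The manager's stake in accounting errors}

Let $\ell_\theta=\kappa L_\theta/2$ and $L=m_F\ell_G+m_U\ell_B$. Assumption 1 gives
$0<L<\ell_B<\ell_G$. Given $x$, the expected renegotiation cost of a loan is
\begin{equation}\label{eq:lambda}
\lambda(x)=\ell_G(\alpha_g+\sigma x^+)+\ell_B(1-\alpha_b+\sigma x^-)\ge0 .
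\end{equation}
Write $\Lambda=\E\lambda$. Then $\Lambda=L$ for the standard loan, and
$\Lambda=\ell_B$ if the manager always keeps control.

Put $C_U=(X+sL_B)/2$ and $C_F=(X-sL_G)/2$. Both are positive, and $C_U+C_F\le X$.
The payoff table gives $u(x)=u(0)+e_Ux^-+e_Fx^+$, where
\begin{equation}\label{eq:e}
e_U=\sigma C_U-\tfrac12\gamma_B\Delta,\qquad
e_F=\tfrac12\gamma_G\Delta-\sigma C_F .
\end{equation}
We call $Z(x)=u(x)-\E u$ the manager's \emph{stake}. Both $\Lambda$ and $Z$ depend
only on the form. We write $\max Z$ for the maximum over the support of $F$.

Eliminating $\Delta$ from \eqref{eq:e} and using
$\gamma_GL_B+\gamma_BL_G=(\gamma_G-\gamma_B)(y-X)$, we obtain
\begin{equation}\label{eq:identity}
\gamma_Ge_U+\gamma_Be_F=\sigma H,\qquad
H=\tfrac12(\gamma_G-\gamma_B)\big(X+s(y-X)\big)>0 .
\end{equation}
Whenever a bad report makes lender control more likely, the manager therefore
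gains from at least one kind of error, however the loan is priced.

Let $-\bar z<0<\bar w$ be the smallest and largest points in the support of $F$.
Define
\[
\mu=\frac{m_U}{\bar z}+\frac{m_F}{\bar w},\qquad
h=\frac{H}{\gamma_G/\bar z+\gamma_B/\bar w},\qquad
\Delta^*=\frac{2(C_U\bar z+C_F\bar w)}{\gamma_B\bar z+\gamma_G\bar w},
\]
\begin{equation}\label{eq:eta}
\eta=(1-\mu)h,\qquad \eta_0=C_U(\bar z-m_U)+C_Fm_F .
\end{equation}
The number $\mu\le1$ is the average size of an error relative to the largest error
in the same direction. It equals one exactly when $x$ takes only two values.

\begin{lemma}\label{lem:form}
Let $\Lambda_\sigma=(1-\sigma)\ell_B+\sigma L$. Every form has the following
properties.
\begin{itemize}
\item[(i)] $\Lambda\ge\Lambda_\sigma\ge L$, and $\Lambda=\Lambda_\sigma$ if
$\alpha_g=0$.
\item[(ii)] If $\sigma\ge0$, then $\max Z\ge\sigma\eta$. For $\Delta=\sigma\Delta^*$,
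equality holds and $e_U\bar z=e_F\bar w=\sigma h$.
\item[(iii)] If $\sigma\ge0$ and $\Delta\le0$, then $\max Z\ge\sigma\eta_0$, with
equality for $\Delta=0$.
\end{itemize}
\end{lemma}

A stronger covenant thus saves renegotiation costs but creates a larger stake. The
next lemma shows that a large maximal stake also matters in expectation, uniformly
over loans.

\begin{lemma}\label{lem:psi}
There is a function $\psi:[0,1)\to(0,\infty)$, depending only on $F$, such that
$\E(Z-t)^+\ge M\psi(t/M)$ whenever $0\le t<M\le\max Z$.
\end{lemma}

\subsection{First-best benchmark}

Define the increasing, concave function
\[
V(v)=\min_{p\in[0,1]}\{c(p)+(1-p)v\}.
\]
If effort and its outcome were contractible, the least loss would be $V(L)$, with
effort given by $c'(p^{FB})=L$. If the default report could not be used at all,
the least loss would be $V(\ell_B)$. An uninformed manager would then borrow
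without a covenant, while an informed manager would use the corrected rule. We
call $V(\ell_B)-V(L)$ the \emph{contracting value} of the default rule.

Let $T^*(c)$ be the infimum of the loss over all procedures. The share of the
contracting value that survives private search is
\[
S(c)=\frac{V(\ell_B)-T^*(c)}{V(\ell_B)-V(L)} .
\]

\section{Main results}

\subsection{The attainable outcomes}

One inequality describes what procedures can achieve.

\begin{proposition}\label{prop:frontier}
Fix a form and an effort $p<1$. Some procedure uses this form and induces $p$ if
and only if
\begin{equation}\label{eq:star}
(1-p)\big(c'(p)-\Lambda\big)\ \ge\ \E\big(Z-pc'(p)-(1-p)\Lambda\big)^+ .
\end{equation}
Every such procedure satisfies
\begin{equation}\label{eq:simple}
c'(p)\ge\E\max\{\Lambda,Z\}\qquad\text{and}\qquad T\ge c(p)+(1-p)\Lambda .
\end{equation}
When \eqref{eq:star} holds, the bound on $T$ is attained by a procedure in which
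every discovered error is corrected.
\end{proposition}

A manager who finds a favorable error must receive what he could get by hiding
it. By (P2), this rent cannot be charged to managers who find unfavorable errors.
It falls on the uninformed, which makes ignorance more expensive and raises the
return to search. A reward for disclosure gets the error corrected, but the rent
must still be paid.

Define the \emph{index} of a form by $I=\max\{\Lambda,\max Z\}$. It bounds the loss
when no rewards are offered.

\begin{lemma}\label{lem:game}
If $I<X$, the GJL game has an equilibrium with $p<1$, and every such equilibrium
has $T\le V(I)$. If in addition $\sigma>0$, $e_U>0$ and $\max Z\le\Lambda$, then in
every such equilibrium discovered errors are disclosed with probability one,
$c'(p)=\Lambda$, and $T=V(\Lambda)$.
\end{lemma}

\subsection{When over-investment is unavoidable}

\begin{proposition}\label{prop:fb}
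If $\eta\le L$, then for every search cost the GJL game with form $(0,1,\Delta^*)$
yields full disclosure, effort $p^{FB}$ and loss $V(L)$. If $\eta>L$, then for
every search cost every procedure has $p>p^{FB}$ and $T>V(L)$.
\end{proposition}

For symmetric errors with support $[-1,1]$, we have $\mu=\E|x|$, and $\eta\le L$
becomes
\[
(1-\mu)\big(X+\tau(1-\kappa)(y-X)\big)\ \le\ \tfrac12\,\mu\kappa\,(\gamma_G+\gamma_B)\,y .
\]
When this holds, a change in pricing removes both the selective disclosure and the
excessive effort found by GJL. When it fails, their over-investment result extends
to every procedure.

Two-point errors are special. They have $\eta=0$, so the first best is attainable
for every $\kappa$. If a third value is possible, including the value zero, then
$\eta$ stays bounded away from zero as $\kappa\to0$ while $L\to0$. The first best
is then unattainable whenever renegotiation is cheap enough.

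\subsection{The best possible guarantee}

For $v\ge0$, define
\[
\sigma(v)=\min\Big\{1,\frac{\ell_B}{v+\ell_B-L}\Big\},\qquad
J(v)=\Lambda_{\sigma(v)}=\max\Big\{L,\frac{v\,\ell_B}{v+\ell_B-L}\Big\}.
\]
Let $T_{\mathcal C}(c)$ be the infimum of the loss over procedures that use a form
in class $\mathcal C$. The procedure may depend on $c$.

\begin{proposition}\label{prop:main}
For each class $\mathcal C$ in the table below,
\[
\sup_c\ \frac{T_{\mathcal C}(c)}{V(L)}=\frac{I_{\mathcal C}}{L},
\]
where the supremum is over costs satisfying Assumption 2. The GJL game with the
listed form has $T\le(I_{\mathcal C}/L)\,V(L)$ for every such cost.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Class $\mathcal C$ & $I_{\mathcal C}$ & Form $(\alpha_g,\alpha_b,\Delta)$\\ \hline
Standard & $\max\{L,\eta_0\}$ & $(0,1,0)$\\
Conventional & $J(\eta_0)$ & $(0,\sigma(\eta_0),0)$\\
General & $J(\eta)$ & $(0,\sigma(\eta),\sigma(\eta)\Delta^*)$\\ \hline
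\end{tabular}
\end{center}
Moreover, $\inf_cS(c)=1$ if $\eta\le L$, and $\inf_cS(c)=0$ if $\eta>L$.
\end{proposition}

Menus, rewards and knowledge of the search cost therefore add nothing to the
guarantee, although they may help for a particular cost. In the worst case,
discovery is almost free up to a probability close to one, and expensive beyond
it. Few managers remain uninformed, so they cannot finance appreciable rents for
the rest. The designer must either weaken the covenant or accept a large penalty
on silence. Both choices make the expensive part of the search privately
worthwhile.

Table \ref{tab:example} illustrates the magnitudes. In this example the first best
is attainable exactly when $\kappa\ge33/52$. When renegotiation is cheap, almost all
of the improvement in the guarantee comes from weakening the covenant. Debt relief
matters more when renegotiation is expensive.

\begin{table}[ht]
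\centering
\begin{tabular}{|l|r|r|r|}
\hline
$\kappa$ & Standard & Conventional & General\\ \hline
$0.01$ & $359.60$ & $1.80$ & $1.78$\\
$0.1$ & $35.60$ & $1.76$ & $1.65$\\
$0.5$ & $6.80$ & $1.61$ & $1.15$\\
$0.7$ & $4.74$ & $1.54$ & $1.00$\\ \hline
\end{tabular}
\caption{The worst-case ratio $I_{\mathcal C}/L$ for $\gamma_G=0.9$,
$\gamma_B=0.5$, $y=10$, $X=3.2$, $\tau=1/2$ and $x$ uniform on $[-1,1]$}
\label{tab:example}
\end{table}

\subsection{The value of the default rule when renegotiation is cheap}

Proposition \ref{prop:main} is a relative comparison, and both losses become small
along its extremal sequence of costs. The next result holds the cost fixed. It
applies, for example, to quadratic costs.

\begin{proposition}\label{prop:small}
Suppose that $\mu<1$ and that $c'$ is Lipschitz with constant $k$. Let
$c'(p_0)=\ell_B$ and $\nu=\psi(0)\eta$. Then
\[
(1-p_0)\,\sigma(\eta)\ \le\ S(c)\ \le\ \frac{\ell_B}{\nu}+\frac{k(\ell_B-L)}{2\nu^2}.
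\]
As $\kappa\to0$ with the other primitives fixed, $S(c)$ lies between two positive
multiples of $\kappa$. In the same limit, the loss of procedures that use the
standard form stays bounded away from zero, while $V(\ell_B)\to0$.
\end{proposition}

The contracting value of the default rule is of order $\kappa$, since the rule only
saves renegotiation costs. The stake created by a covenant does not vanish with
$\kappa$, since control still determines who pays whom. A covenant worth having
must therefore have strength of order at most $\kappa$, and the value it preserves
is of order at most $\kappa^2$.

\section{The size of the manager's over-investment}

We now consider loans in which every violation transfers control. For symmetric
errors, GJL's inequality $p>p^{FB}$ has a quantitative version that depends only
on $\kappa$.

\begin{proposition}\label{prop:factor}
Let $F$ be symmetric about zero. Every procedure that uses a form $(0,1,\Delta)$
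with $\Delta\le0$ satisfies
\[
c'(p)>\frac{1+\kappa}{2\kappa}\,c'(p^{FB}).
\]
If also $c(p)=kp^2/2$ and $\kappa\le1/3$, then $T>L$. For each $\kappa$, no larger
factor holds for all primitives, even in the GJL game with the standard form. For
each $\kappa>1/3$, there are primitives with symmetric errors and quadratic cost
for which a procedure using the standard form has $T<L$.
\end{proposition}

The number $L$ is the loss when nobody searches and the default rule is used
unchanged. Under the conditions of the second claim, that outcome is better than
every procedure for finding and adopting adjustments, regardless of the bargaining
shares.

\section{Implications}

First, observing that borrowers disclose unfavorable errors does not establish
that the adjustment process is efficient. Rewards can produce full disclosure
(Proposition \ref{prop:frontier}) while search remains excessive (Proposition
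\ref{prop:fb}).

Second, the direction of performance pricing matters. Pricing grids ordinarily
charge more after poor performance (Asquith, Beatty and Weber, 2005). They do not
improve the guarantee in Proposition \ref{prop:main}, since the best conventional
form has $\Delta=0$. The useful provision compensates the manager when he loses
control. It also makes a healthy firm prefer a bad report, so it is plausible only
where reports are hard to manipulate downward. Elsewhere the conventional class is
the relevant benchmark.

Third, the model gives a reason for weak covenants even when accounting is
informative. The strength $\sigma(\eta)$ that delivers the best guarantee is
nondecreasing in $\kappa$. A designer who is unsure of the borrower's search cost
thus has reason to rely less on unadjusted numbers when renegotiation is easy.

\section{Conclusion}

A debt covenant that responds to an accounting report makes some errors in that
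report profitable for the manager. Except with two-point errors, pricing can reduce
his stake but cannot remove it. Comparing the remaining stake with the
renegotiation cost of the errors determines whether efficient search is possible.
Together with the cost of lending without a covenant, these two numbers also give
the exact worst-case loss. We leave open the corresponding bounds when lenders
also search or when reports can be manipulated.

\appendix
\section{Proofs}

A procedure with $p=1$ has $T\ge c(1)\ge V(\ell_B)>V(L)$. We use this fact to
dispose of that case below.

\subsection{Proof of Lemma \ref{lem:form}}

Taking expectations in \eqref{eq:lambda} gives
$\Lambda=\Lambda_\sigma+\alpha_g(\ell_G-\ell_B)$. Since $\sigma\le1$ and
$L<\ell_B<\ell_G$, part (i) follows.

For (ii), let $M=\max\{e_U\bar z,e_F\bar w\}$. By \eqref{eq:identity},
$\sigma H\le M(\gamma_G/\bar z+\gamma_B/\bar w)$, so $M\ge\sigma h$. Also
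$e_Um_U+e_Fm_F\le M\mu$. Hence
\[
\max Z\ge\max\{Z(-\bar z),Z(\bar w)\}=M-e_Um_U-e_Fm_F\ge M(1-\mu)\ge\sigma\eta .
\]
If $\Delta=\sigma\Delta^*$, then \eqref{eq:e} gives $e_U\bar z=e_F\bar w$, and by
\eqref{eq:identity} the common value is $\sigma h$. Thus
$Z=\sigma h(x^-/\bar z+x^+/\bar w-\mu)$, whose maximum is $\sigma\eta$.

For (iii), $\Delta\le0$ gives $e_U\ge\sigma C_U$ and $e_F\le-\sigma C_F$. Therefore
$Z(-\bar z)=e_U(\bar z-m_U)-e_Fm_F\ge\sigma\eta_0$. If $\Delta=0$, this is an
equality and $Z$ is nonincreasing in $x$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:psi}}

Let $\mathcal Z$ be the span of $x^--m_U$ and $x^+-m_F$, viewed as functions on the
support of $F$. This is a nonzero finite-dimensional space of continuous functions
with mean zero, and it contains every stake. Each nonzero element has a positive
maximum. The map $Z\mapsto\max Z$ is continuous and positively homogeneous, so
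$\mathcal Z_1=\{Z\in\mathcal Z:\max Z=1\}$ is compact.

For $q\in[0,1)$, put $\psi(q)=\min_{Z\in\mathcal Z_1}\E(Z-q)^+$. Each
$Z\in\mathcal Z_1$ exceeds $q$ near some point of the support, so $\psi(q)>0$. Now
let $0\le t<M\le\max Z$ and $Z_1=Z/\max Z$. Then $(Z-t)^+\ge(MZ_1-t)^+$ pointwise,
and taking expectations proves the claim. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:frontier}}

\subsubsection{Step 1: Necessity}

Let $\delta=-\E u$ and $\rho=\E U-\E u$, so that $u=Z-\delta$. Conditions (P1) and
(P2) give
\begin{equation}\label{eq:rho}
\rho\ge\delta+\E(Z-\delta)^+=\E\max\{\delta,Z\}.
\end{equation}
The uninformed manager's loan is independent of $x$ and loses $\Lambda$ in
expectation. No loan yields more than the efficient surplus. Hence
$T\ge c(p)+(1-p)\Lambda$, and (P3) implies
\[
p\,\E U+(1-p)\,\E u\le-(1-p)\Lambda .
\]
The left side equals $p\rho-\delta$. Thus $\delta\ge\delta_0:=p\rho+(1-p)\Lambda$.
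The right side of \eqref{eq:rho} is nondecreasing in $\delta$, so
$\rho\ge\E\max\{\delta_0,Z\}$. Subtracting $\delta_0$ gives
\[
(1-p)(\rho-\Lambda)\ge\E(Z-\delta_0)^+ .
\]
Since $p<1$, we obtain $\rho\ge\Lambda>0$. Condition (P4) and $c'(0)=0$ then give
$p>0$ and $c'(p)=\rho$. This proves \eqref{eq:star}. It also proves
\eqref{eq:simple}, because $\delta_0\ge\Lambda$.

\subsubsection{Step 2: Sufficiency}

Suppose \eqref{eq:star} holds. Set $\rho=c'(p)$, $\delta=p\rho+(1-p)\Lambda$ and
$\pi=\rho-\E\max\{\delta,Z\}\ge0$. Consider the game in which one lender commits to
the following menu and is the only source of credit for a silent manager. Silence
yields a loan of the given form, with face values set so that $\E u=-\delta$. Proof
of $x$ yields a standard loan on the corrected rule with face value
\[
D_1-\frac{2U(x)}{\gamma_G+\gamma_B},\qquad\text{where } U(x)=u(x)^++\pi .
\]
Disclosure is optimal, and (P1) and (P2) hold. Since $\E U=\rho-\delta$, effort $p$
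satisfies (P4). The lender's expected profit is
$-p(\rho-\delta)+(1-p)(\delta-\Lambda)=0$. The loss is $c(p)+(1-p)\Lambda$.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:game}}

\subsubsection{Step 1: Equilibrium conditions and the bound}

Parametrize the face values after silence by $\delta=-\E u$. Let $\chi(x)$ be the
probability of withholding $x$. Optimality requires $\chi=1$ where $Z>\delta$ and
$\chi=0$ where $Z<\delta$. The return to search is $\rho=\E\max\{\delta,Z\}$. The
lender earns $-u(x)-\lambda(x)$ on a silent manager, so she breaks even when
\begin{equation}\label{eq:be}
(1-p)(\delta-\Lambda)=p\,\E\big[(Z-\delta+\lambda)\chi\big].
\end{equation}
The right side is nonnegative, so $\delta\ge\Lambda$. If $\delta>\max Z$, it is zero
and $\delta=\Lambda$. In either case $\Lambda\le\delta\le\rho\le I$. In particular
$p>0$ and $c'(p)=\rho$. Because lenders break even, the manager bears the whole
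loss:
\[
T=c(p)+\delta-p\rho\le c(p)+(1-p)\rho=V(\rho)\le V(I).
\]

\subsubsection{Step 2: Existence}

For $\delta\in[\Lambda,I]$, let $p(\delta)$ solve $c'(p)=\E\max\{\delta,Z\}$. This
function is continuous, and it lies in $(0,1)$ because $I<X\le c'(1)$. Let
$\Gamma^-(\delta)$ and $\Gamma^+(\delta)$ be the left side of \eqref{eq:be} minus
the right side, evaluated at $p(\delta)$ with $\chi=\mathbf 1\{Z\ge\delta\}$ and
$\chi=\mathbf 1\{Z>\delta\}$, respectively.

We have $\Gamma^-\le\Gamma^+$ and $\Gamma^-(\Lambda)\le0\le\Gamma^+(I)$. Since
$\lambda\ge0$, the function $\Gamma^-$ is lower semicontinuous and $\Gamma^+$ is
upper semicontinuous. The sets $\{\Gamma^-\le0\}$ and $\{\Gamma^+\ge0\}$ are
therefore closed and nonempty, and they cover $[\Lambda,I]$. By connectedness they
intersect. At a common point, a suitable probability of withholding on
$\{Z=\delta\}$ solves \eqref{eq:be}.

\subsubsection{Step 3: Full disclosure}

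Under the additional conditions, $I=\Lambda$. Step 1 then gives
$\delta=\rho=\Lambda$ and $T=V(\Lambda)$. A withholding type must have
$Z(x)=\delta=\max Z$. Since $e_U>0$, we have $Z(0)<Z(-\bar z)$, so this type has
$x\ne0$. Since $\sigma>0$, it has $\lambda(x)>0$. The left side of \eqref{eq:be} is
zero, so withholding has probability zero. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:fb}}

By Lemma \ref{lem:form}, the form $(0,1,\Delta^*)$ has $\Lambda=L$, $e_U>0$ and
$\max Z=\eta$. If $\eta\le L$, its index is $L<X$, and Lemma \ref{lem:game} gives
the first claim.

Let $\eta>L$ and consider a procedure with $p<1$. By \eqref{eq:simple},
$c'(p)\ge\E\max\{\Lambda,Z\}$. If $\sigma<1$, then $\Lambda>L$. If $\sigma=1$, then
$\max Z\ge\eta>L$, so $Z>L$ with positive probability. In both cases $c'(p)>L$,
which gives $p>p^{FB}$. Strict convexity yields $T\ge c(p)+(1-p)L>V(L)$.
\hfill$\square$

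\subsection{Proof of Proposition \ref{prop:main}}

\subsubsection{Step 1: The least index in each class}

The standard form has index $\max\{L,\eta_0\}$. In the general class, a form with
$\sigma<0$ has $I\ge\Lambda>\ell_B$. A form with $\sigma\in[0,1]$ has
$I\ge\max\{\Lambda_\sigma,\sigma\eta\}$ by Lemma \ref{lem:form}, with equality for
$(0,\sigma,\sigma\Delta^*)$. The first term decreases in $\sigma$ from $\ell_B$ to
$L$, and the second rises from $0$ to $\eta$. Their maximum is minimized at
$\sigma(\eta)$, where it equals $J(\eta)<\ell_B$. The conventional class is treated
in the same way, with $\eta_0$ in place of $\eta$ and $\Delta=0$.

Thus $I_{\mathcal C}$ is the least index in $\mathcal C$, and the listed form attains
it. Since $\eta_0<C_U+C_F\le X$ and $\ell_B<X$, we have $I_{\mathcal C}<X$.

\subsubsection{Step 2: The upper bound}

By Lemma \ref{lem:game} and $I_{\mathcal C}\ge L$, the listed form gives
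\[
T\le V(I_{\mathcal C})\le c(p^{FB})+(1-p^{FB})I_{\mathcal C}
\le\frac{I_{\mathcal C}}{L}\,V(L).
\]
Every procedure has $T\ge V(L)$, so this settles the case $I_{\mathcal C}=L$.

\subsubsection{Step 3: The lower bound}

Suppose $I_{\mathcal C}>L$ and fix $t\in(L,I_{\mathcal C})$. Take
$\varepsilon\in(0,1/2)$ small enough that
\[
\varepsilon^2<\min\{L,t-\varepsilon\}\qquad\text{and}\qquad
\varepsilon t<I_{\mathcal C}\,\psi(t/I_{\mathcal C}).
\]
Put $\hat p=1-\varepsilon^2$. Let $c(0)=0$, and let $c'$ be the piecewise linear
function through
\[
(0,0),\quad(1-\varepsilon,\ \varepsilon^2),\quad
(1-\varepsilon+\varepsilon^2,\ t-\varepsilon),\quad(\hat p,\ t),\quad(1,X).
\]
This cost satisfies Assumption 2.

We claim that every procedure using a form in $\mathcal C$ has $p>\hat p$. Suppose
instead that $p\le\hat p$. Then \eqref{eq:simple} gives $L\le\Lambda\le c'(p)\le t$.
Because $c'(p)>\varepsilon^2$, we have $1-p<\varepsilon$, so the left side of
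\eqref{eq:star} is at most $\varepsilon t$. Because $\Lambda<I_{\mathcal C}$, Step 1
forces $\max Z\ge I_{\mathcal C}$. Also $pc'(p)+(1-p)\Lambda\le t$. By Lemma
\ref{lem:psi}, the right side of \eqref{eq:star} is at least
\[
\E(Z-t)^+\ge I_{\mathcal C}\,\psi(t/I_{\mathcal C})>\varepsilon t .
\]
This contradiction proves the claim.

It follows that
\[
T_{\mathcal C}(c)\ge c(\hat p)\ge(\varepsilon-2\varepsilon^2)(t-\varepsilon),\qquad
V(L)\le c(1-\varepsilon)+\varepsilon L\le\varepsilon^2+\varepsilon L .
\]
The ratio is at least $(1-2\varepsilon)(t-\varepsilon)/(L+\varepsilon)$. Letting
$\varepsilon\to0$ and then $t\to I_{\mathcal C}$ gives the lower bound.

\subsubsection{Step 4: The surviving share}

If $\eta\le L$, Proposition \ref{prop:fb} gives $S(c)=1$ for every $c$. Suppose
$\eta>L$. Step 2 gives $T^*(c)\le V(J(\eta))\le V(\ell_B)$, so $S(c)\ge0$. Now take
the cost of Step 3 for the general class. Since $t<\ell_B$, the minimizer defining
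$V(\ell_B)$ exceeds $\hat p$. Hence
$c(\hat p)\le V(\ell_B)\le c(\hat p)+\varepsilon^2\ell_B$. For small $\varepsilon$,
\[
S(c)\le\frac{\varepsilon^2\ell_B}
{(\varepsilon-2\varepsilon^2)(t-\varepsilon)-\varepsilon^2-\varepsilon L},
\]
which tends to zero with $\varepsilon$ because $t>L$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:small}}

Write $Q=V(\ell_B)-V(L)$. The definition of $V$ gives $0<Q\le\ell_B-L$.

\subsubsection{Step 1: The lower bound on the share}

The form listed for the general class in Proposition \ref{prop:main} gives
\[
T^*(c)\le V(\Lambda_{\sigma(\eta)})\le c(p_0)+(1-p_0)\Lambda_{\sigma(\eta)}
=V(\ell_B)-(1-p_0)\,\sigma(\eta)(\ell_B-L).
\]
Dividing by $Q$ proves the lower bound.

\subsubsection{Step 2: The upper bound on the share}

A procedure with $p=1$ or $\sigma\le0$ has $T\ge V(\ell_B)$. Consider any other
procedure. Put $\rho=c'(p)\ge\Lambda_\sigma$, and let $q\le p$ solve
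$c'(q)=\Lambda_\sigma$. The Lipschitz condition gives
$p-q\ge(\rho-\Lambda_\sigma)/k$ and $c'(v)\ge\rho-k(p-v)$ for $v\le p$. Therefore
\[
T\ge c(p)+(1-p)\Lambda_\sigma
=V(\Lambda_\sigma)+\int_q^p\big(c'(v)-\Lambda_\sigma\big)\,dv
\ge V(\Lambda_\sigma)+\frac{(\rho-\Lambda_\sigma)^2}{2k}.
\]
Concavity gives $V(\Lambda_\sigma)\ge V(\ell_B)-\sigma Q$. By \eqref{eq:simple} and
Lemmas \ref{lem:form} and \ref{lem:psi}, we have $\rho\ge\E Z^+\ge\sigma\nu$. With
$d=\rho-\Lambda_\sigma$, this implies $\sigma\le(\ell_B+d)/\nu$. Hence
\[
\frac{V(\ell_B)-T}{Q}\le\frac{\ell_B+d}{\nu}-\frac{d^2}{2kQ}
\le\frac{\ell_B}{\nu}+\frac{kQ}{2\nu^2},
\]
and the upper bound follows.

\subsubsection{Step 3: The limit}

The numbers $\ell_B$ and $\ell_B-L$ are positive multiples of $\kappa$. As
$\kappa\to0$, the effort $p_0$ tends to zero, $\eta$ and $\eta_0$ have positive
limits, and $\psi$ does not change. Both bounds are therefore of order $\kappa$. A
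procedure using the standard form has either $p=1$ or $c'(p)\ge\psi(0)\eta_0$. Its
loss is at least $c(p)$, which is bounded away from zero. Finally,
$V(\ell_B)\le\ell_B\to0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:factor}}

\subsubsection{Step 1: The bounds}

Write $m=m_F=m_U$, so that $\Lambda=L=m\kappa(L_G+L_B)/2$. If $p=1$, both
inequalities follow from $c'(1)\ge X>2L/\kappa$. Suppose $p<1$.

Let $\phi(x)$ equal $1$ for $x<0$, $1/2$ for $x=0$, and $0$ for $x>0$. By symmetry,
$\E\phi=1/2$ and $\E[\phi Z]=m(e_U-e_F)/2$. From \eqref{eq:simple}, \eqref{eq:e} and
$\Delta\le0$,
\begin{equation}\label{eq:factor}
c'(p)\ge\E\max\{L,Z\}\ge\E[(1-\phi)L+\phi Z]\ge\frac L2+\frac m2(C_U+C_F).
\end{equation}
Since $X>L_G$ and $s\le1$,
\[
C_U+C_F=X-\tfrac s2(L_G-L_B)>\tfrac12(L_G+L_B).
\]
Thus $m(C_U+C_F)>L/\kappa$, and $c'(p)>(1+\kappa)L/(2\kappa)$. For quadratic costs,
\[
T\ge c(p)+(1-p)L=L+p\big(\tfrac12c'(p)-L\big).
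\]
This exceeds $L$ when $\kappa\le1/3$.

\subsubsection{Step 2: Sharpness}

Take $y=1$, $\gamma_B=0$, $\gamma_G=1-\varepsilon$ and $X=\frac12+\varepsilon$, with
$0<\varepsilon<1/3$. Let $x=\pm\frac12$ with equal probability. Then $L_G=\frac12$,
$L_B=\frac12-\varepsilon$ and $m=\frac14$, so Assumption 1 holds. The standard form
has $Z=\pm m(C_U+C_F)$, and the positive value exceeds $L$. The last two
inequalities in \eqref{eq:factor} are therefore equalities. Writing
$\rho_0=\E\max\{L,Z\}$, we have $\rho_0/L\to(1+\kappa)/(2\kappa)$ as
$\varepsilon\to0$.

Fix $\varepsilon$, take $c(p)=kp^2/2$, and let $k\to\infty$. In the GJL game,
$p\le I/k\to0$. Equation \eqref{eq:be} gives $\delta\to L$, so $c'(p)\to\rho_0$.
This proves that the factor is sharp.

If $\kappa>1/3$, choose $\varepsilon$ so that $\rho_0<2L$, fix
$\rho\in(\rho_0,2L)$, and put $p=\rho/k$. Inequality \eqref{eq:star} is equivalent
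to $\rho\ge\E\max\{p\rho+(1-p)L,Z\}$, which holds for large $k$. Proposition
\ref{prop:frontier} then supplies a procedure with $T=L+p(\rho/2-L)<L$.

The quantities $L$ and $\rho_0$ are continuous under weak convergence of $F$. Both
sharpness claims therefore also hold when $F$ is required to have a positive
symmetric density on $[-1,1]$. \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Asquith, P., A. Beatty, and J. Weber (2005). Performance pricing in bank debt
contracts. \emph{Journal of Accounting and Economics} 40, 101--128.

Bennardo, A. (2008). Information gathering, disclosure and contracting in
competitive markets. CSEF Working Paper 190.

Cr\'emer, J. and F. Khalil (1992). Gathering information before signing a
contract. \emph{American Economic Review} 82, 566--578.

Dang, T. V., G. Gorton, and B. Holmstr\"om (2015). Ignorance, debt and financial
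crises. Working paper.

Dye, R. A. (1985). Disclosure of nonproprietary information. \emph{Journal of
Accounting Research} 23, 123--145.

Elkamhi, R., L. Popov, and R. S. Pungaliya (2022). Financial maintenance covenants
in bank loans. Working paper.

Gao, P., X. Jiang, and J. Lu (2026). A theory of covenant accounting adjustment.
arXiv:2604.15661, April 2026; revised December 2026.

G\^arleanu, N. and J. Zwiebel (2009). Design and renegotiation of debt covenants.
\emph{Review of Financial Studies} 22, 749--781.

Guttman, I. and I. Marinovic (2018). Debt contracts in the presence of performance
manipulation. \emph{Review of Accounting Studies} 23, 1005--1041.

Hirshleifer, J. (1971). The private and social value of information and the reward
to inventive activity. \emph{American Economic Review} 61, 561--574.

Jung, W.-O. and Y. K. Kwon (1988). Disclosure when the market is unsure of
information endowment of managers. \emph{Journal of Accounting Research} 26,
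146--153.

Maskin, E. and J. Tirole (1992). The principal-agent relationship with an informed
principal, II: Common values. \emph{Econometrica} 60, 1--42.

N\"oldeke, G. and K. M. Schmidt (1995). Option contracts and renegotiation: A
solution to the hold-up problem. \emph{RAND Journal of Economics} 26, 163--179.

Rothschild, M. and J. Stiglitz (1976). Equilibrium in competitive insurance
markets: An essay on the economics of imperfect information. \emph{Quarterly
Journal of Economics} 90, 629--649.

Schmitz, P. W. (2021). Contracting under adverse selection: Certifiable vs.\
uncertifiable information. MPRA Paper 105106.

Shavell, S. (1994). Acquisition and disclosure of information prior to sale.
\emph{RAND Journal of Economics} 25, 20--36.

Terstiege, S. (2011). Randomization in contracts with endogenous information. Bonn
Econ Discussion Paper 07/2011.

Tirole, J. (2009). Cognition and incomplete contracts. \emph{American Economic
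Review} 99, 265--294.

Whitmeyer, M. and K. Zhang (2022). Costly evidence and discretionary disclosure.
arXiv:2208.04922.

\endgroup
\end{document}
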